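# Which Diffusion Losses Disentangle? The Exact Worst-Case Cost of Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion autoencoder whose decoder is told the speaker is expected to keep the speaker out of its bottleneck. We determine how this depends on the weight $w$ that the loss gives to each noise level. We work at the population level, with exact denoisers and arbitrary stochastic encoders under a mutual information budget. Content and speaker are assumed independent, both marginally and given the speech. When the budget equals the information in the content, the worst-case fraction of it that optimal encoders leak about the speaker is exactly $1-\inf w/\sup w$. For every nonconstant weighting, there are data on which all near-optimal encoders approach this fraction and also discard almost all of the content. If the hidden noise is isotropic Gaussian, we give an explicit condition on $w$ that holds if and only if matching the true content in rate and loss always certifies disentanglement. Nonincreasing weightings satisfy it. The EDM weighting and noise prediction with a cosine schedule do not.

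## 1 Introduction

Conditional diffusion models are often used to separate two factors of variation when only one is labeled. In voice conversion, an encoder compresses an utterance, and a diffusion decoder reconstructs it from the code and the speaker's identity. Since the decoder already knows the speaker, storing the speaker in a narrow bottleneck seems wasteful. Qian et al. (2019) made this argument precise for ordinary autoencoders. Anonymous (n.d.), which we call the source paper, and its later version (Wang et al., 2025) extend it to diffusion models and noisy data.

Those analyses use one particular score matching loss and make assumptions on the hidden noise in the data. Practical losses weight the noise levels in many different ways (Kingma & Gao, 2023). With a fixed encoder, all positive weightings have the same optimal denoiser. With a learned encoder, the weighting decides what is worth storing. This leads to our question: *for which weightings can a disentanglement guarantee hold, and how much speaker information must leak for the others?*

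Our contribution has two parts. First, under the source paper's two independence assumptions, we find the exact worst-case leakage for every weighting that is integrable near zero signal-to-noise ratio (SNR) and bounded elsewhere. At the content's own rate it is the fraction $1-\inf w/\sup w$ of the budget (Theorem 1). The lower bound applies to *every* near-optimal stochastic encoder, so better optimization cannot remove it. The fraction equals $1$ for flow matching, for EDM, and for the likelihood loss with early stopping.

Second, for isotropic Gaussian hidden noise, we characterize the weightings under which every encoder that matches the true content in rate and loss is disentangled (Theorem 2). When the criterion fails, such an encoder can leak an amount linear in the dimension, already in a Gaussian linear subspace model. In that model, if $w$ vanishes at zero SNR, near-optimal codes of any fixed rate per coordinate are asymptotically useless for estimating the content on their own (Theorem 3). These two negative results build on Gaussian source coding with side information, as explained in Section 4.

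## 2 Disentanglement under a weighted diffusion loss

The speech is $X=\psi(Z,G,\Xi)\in\mathbb R^d$, with content $Z$, speaker $G$, and hidden noise $\Xi$ independent of $(Z,G)$. All variables take values in standard Borel spaces, and logarithms are natural.

**Assumption 1.** *The model satisfies:*

1. *$Z$ and $G$ are independent;*
2. *$Z-X-G$ is a Markov chain;*
3. *$\mathbb E\|X\|^2<\infty$ and $R:=I(Z;X)<\infty$.*

An *encoder* is any Markov kernel that produces a code $\zeta$ from $X$ alone. Its *rate* is $I(\zeta;X)$. Following the source paper, we measure its *leakage* by $I(\zeta;G)$.

Up to scaling, the diffusion state at SNR $\gamma$ is $Y_\gamma=\sqrt\gamma X+N$, where $N$ is an independent standard Gaussian vector. A denoiser $D$ is trained jointly with the encoder on
$$
\frac12\int_0^\infty w(\gamma)\,\mathbb E\|X-D(Y_\gamma,\zeta,G,\gamma)\|^2\,d\gamma .
$$

**Assumption 2.** *The weighting $w:(0,\infty)\to[0,\infty)$ is measurable, not almost everywhere zero, integrable on $(0,1)$, and bounded on $[1,\infty)$.*

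Assumption 2 is in force throughout. Write $\operatorname{mmse}(V\mid U)=\mathbb E\|V-\mathbb E[V\mid U]\|^2$. We take the denoiser to be exact and compare its loss with that of the exact denoiser that has no code:
$$
\Delta_\zeta(\gamma):=\operatorname{mmse}(X\mid Y_\gamma,G)-\operatorname{mmse}(X\mid Y_\gamma,G,\zeta)\ge0,
\qquad
\Gamma(\zeta):=\frac12\int_0^\infty w\,\Delta_\zeta\,d\gamma .
$$
Training maximizes the *gain* $\Gamma$. By Lemma 1 in Appendix A, the gain is bounded on encoders of bounded rate, even when the loss itself is infinite.

The *content encoder* samples from the posterior of $Z$ given $X$. By Assumption 1, its code has the same joint law with $(X,G)$ as $Z$ has. It therefore has rate $R$ and no leakage. We denote its gain by $\Gamma(Z)$.

**Definition 1.** *An encoder is $(\rho,\epsilon)$-optimal if its rate is at most $\rho$ and its gain is within $\epsilon$ of the supremum over all encoders of rate at most $\rho$.*

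**Definition 2.** *An encoder is $(\epsilon_Z,\epsilon)$-competitive if $I(\zeta;X)\le R+\epsilon_Z$ and $\Gamma(\zeta)\ge\Gamma(Z)-\epsilon$.*

Here $\epsilon_Z,\epsilon\ge0$. Every $(R+\epsilon_Z,\epsilon)$-optimal encoder is $(\epsilon_Z,\epsilon)$-competitive.

### 2.1 General case

Let $w_-$ and $w_+$ be the essential infimum and supremum of $w$. Put $\kappa:=w_-/w_+$, with $1/\infty=0$.

**Theorem 1.**

*(a) Under Assumption 1, every $(\epsilon_Z,\epsilon)$-competitive encoder satisfies*
$$
I(\zeta;G)\le(1-\kappa)R+\epsilon_Z+\epsilon/w_+ .
$$

*(b) Suppose $\kappa<1$ and let $\eta\in(0,1)$. There are $c,C>0$, depending only on $w$ and $\eta$, such that the following holds for every sufficiently large $n$. There is a finitely supported model satisfying Assumption 1, in which $Z$ is a function of $X$, $R=n\log2$ and $d\le CR$. In this model, for every $\rho\in[0,R/\eta]$, every $(\rho,cR)$-optimal encoder satisfies*
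$$
I(\zeta;G)\ge(1-\kappa)\rho-\eta R
\qquad\text{and}\qquad
I(\zeta,G;Z)\le\eta R .
$$

Taking $\rho=R$ and letting $\eta\to0$ gives the exact worst case.

**Corollary 1.** *Over models satisfying Assumption 1 with $R>0$,*
$$
\sup_{\text{models}}\ \lim_{\epsilon\downarrow0}\ \inf_{\zeta\ (R,\epsilon)\text{-optimal}}\frac{I(\zeta;G)}{R}=1-\kappa .
$$
*The value is unchanged if the infimum is replaced by a supremum.*

Part (a) is a short consequence of the I-MMSE identity. The difficulty in part (b) is that it covers all encoders. An encoder can often hide a speaker-dependent feature by hashing it, or by using other features as a one-time pad. We make both strategies unprofitable by using two groups of speakers. In the common group, uncertainty is spread over many scales, so that no code gains much more than $w_-$ per nat. In the rare group, a code can gain slightly more, but only by describing a feature that usually identifies the speaker. Optimal encoders then spend nearly their whole budget on the rare group.

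**Remark 1.** One model works for all budgets up to $R/\eta$, so tuning the bottleneck in this range does not recover the content. A minimizer of the loss plus a nondecreasing penalty on the rate is optimal at its own rate. It is covered whenever that rate lies in this range.

**Remark 2.** The example does not contradict the earlier guarantees. Its hidden noise is discrete, whereas the source paper assumes a differential entropy bound and Wang et al. (2025) assume Gaussian noise. It shows that, for a nonconstant weighting, exact optimization and exact speaker labels cannot substitute for further assumptions on the data.

### 2.2 Special case: Gaussian hidden noise

**Assumption 3.** *$X=f(Z,G)+\Xi$, where $f$ is measurable and $\Xi\sim\mathcal N(0,I_d)$ is independent of $(Z,G)$.*

Noise of variance $\sigma^2$ reduces to this case on replacing $w(\gamma)$ by $w(\gamma/\sigma^2)$. Define the tail averages
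$$
\bar w(s):=(1+s)\int_s^\infty\frac{w(\gamma)}{(1+\gamma)^2}\,d\gamma,\qquad s\ge0 .
$$

**Definition 3.** *The weighting is front-loaded if $\bar w(s)\le\bar w(0)$ for every $s\ge0$.*

Our lower bound uses a noisy Gaussian instance of the source paper's latent subspace model.

**Definition 4.** *For $P>1$, the model $\mathcal M_n(P)$ has independent $Z,G\sim\mathcal N(0,(P-1)I_n)$ and*
$$
X=(X_1,X_2)=(Z,G)+\Xi,\qquad \Xi\sim\mathcal N(0,I_{2n}).
$$

This model satisfies Assumptions 1 and 3, with $R=\frac n2\log P$.

**Theorem 2.**

*(a) Suppose $w$ is front-loaded and Assumptions 1 and 3 hold. Then the content encoder is $(R,0)$-optimal, and every $(\epsilon_Z,\epsilon)$-competitive encoder satisfies*
$$
I(\zeta;G)\le\epsilon_Z+\epsilon/\bar w(0).
$$

*(b) Suppose $w$ is not front-loaded and $P>1$. Then there is $c>0$ such that, for every sufficiently large $n$, the model $\mathcal M_n(P)$ has an encoder with*
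$$
I(\zeta;X)\le R,\qquad \Gamma(\zeta)\ge\Gamma(Z)+cn,\qquad I(\zeta;G)\ge cn .
$$

**Remark 3.** Every nonincreasing weighting is front-loaded. The converse fails, as $w=2\cdot\mathbf 1_{(0,1]}+\mathbf 1_{[2,\infty)}$ shows. If $w(\gamma)\to0$ as $\gamma\downarrow0$, then $w$ is not front-loaded. Indeed, $\bar w(0)$ is a convex combination of $\bar w(s)$ and an average of $w$ over $(0,s)$, and the latter tends to zero with $s$.

Table 1 applies the two theorems. Its entries hold for every noise variance $\sigma^2$.

| Objective | $w(\gamma)$, up to a constant | $1-\kappa$ | Front-loaded |
|---|---|---|---|
| Likelihood over all noise levels | $1$ | $0$ | yes |
| Flow matching; $v$-prediction with cosine schedule | $\gamma^{-1/2}$ | $1$ | yes |
| Sigmoid | $1/(1+e^{-k}\gamma)$ | $1$ | yes |
| Noise prediction with cosine schedule | $\sqrt\gamma/(1+\gamma)$ | $1$ | no |
| EDM | $(\gamma^{-1}+\frac14)\,e^{-(\log\gamma-2.4)^2/11.52}$ | $1$ | no |
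| Ornstein–Uhlenbeck score matching on $[t_0,T]$ | $\mathbf 1_{[\gamma_T,\gamma_{t_0}]}$ | $1$ | no |

*Table 1: Common weightings. The first five are taken from Kingma & Gao (2023). In the last row, $\gamma_t=1/(e^{2t}-1)$.*

**Remark 4.** The last row is the loss of Wang et al. (2025). Under Assumptions 1 and 3, its leakage is small when $T$ is large. Filling the gap $(0,\gamma_T)$ makes the weighting nonincreasing and raises each gain by at most $\frac12\gamma_T\mathbb E\|X\|^2$. Theorem 2(a) then gives, for $(\epsilon_Z,\epsilon)$-competitive encoders,
$$
I(\zeta;G)\le\epsilon_Z+(1+1/\gamma_{t_0})\left(\epsilon+\tfrac12\gamma_T\mathbb E\|X\|^2\right).
$$

## 3 Content recovery from optimal codes

Theorem 2(b) exhibits one leaking encoder that beats the true content. It does not say that optimal encoders in $\mathcal M_n(P)$ leak. For the last three rows of Table 1, optimal encoders have a different defect.

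**Theorem 3.** *Suppose $w(\gamma)\to0$ as $\gamma\downarrow0$, and fix $P>1$ and $r>0$. There is $s>0$ such that every sequence of $(rn,o(n))$-optimal encoders $\zeta_n$ for $\mathcal M_n(P)$ satisfies*
$$
\sup_{0\le\gamma\le s}\Big[\operatorname{mmse}(Z\mid Y_\gamma,G)-\operatorname{mmse}(Z\mid Y_\gamma,G,\zeta_n)\Big]=o(n).
$$

At $\gamma=0$, every estimate of $Z$ from the code and the speaker has mean squared error at least $(P-1)n-o(n)$. This is asymptotically the error of guessing zero, however large the fixed rate $r$ is. The bound applies to any sampler started from pure noise, including one given an independent target speaker. The code lowers the training loss because it becomes decodable once a sufficiently clean copy of the input is available. Training supplies such a copy, and this sampler has none.

## 4 Related works

**Bottlenecks and disentanglement** Qian et al. (2019) introduced the bottleneck argument for voice conversion. Anonymous (n.d.) supplies our model, its independence assumptions, and the use of $I(Z;X)$ as the budget. Wang et al. (2025) bound the leakage of information-regularized score matching under small Gaussian noise, a Lipschitz score and a known style function. These are upper bounds for fixed losses. Their sign-flip examples show that zero leakage need not imply correct conversion. Theorem 1(b) shows that optimality itself can force leakage. We know of no earlier matching bounds on leakage in terms of the weighting.

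**Weighted diffusion objectives** Kingma & Gao (2023) show that monotone weightings give evidence lower bounds for noise-augmented data. Chen et al. (2025) appeal to this connection when choosing a loss for diffusion tokenizers. Mittal et al. (2023) and Rasal et al. (2026) find that the noise levels used in training affect the learned representation. The link between denoising and information is the I-MMSE identity of Guo et al. (2005), applied to diffusion models by Kong et al. (2023).

**Coding with side information** The noisy input of a denoiser is decoder side information in the sense of Wyner & Ziv (1976) and Heegard & Berger (1985). The closest work to Theorems 2(b) and 3 is Ng et al. (2012). For an i.i.d. Gaussian source, they minimize distortion averaged over a random side-information SNR and derive optimality conditions. They prove that one coding layer is optimal for continuous quasiconcave SNR densities, and observe that this layer can sit at positive SNR. The profile optimization in Appendix B is essentially theirs, and Lemma 4 is a list version of the classical layered binning scheme. Theorem 3 adapts that theory to all near-optimal encoders under a mutual information budget, without quasiconcavity. Theorem 2(a) allows arbitrary mixing functions and latent laws, and Theorem 1 lies outside the Gaussian theory.

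**MMSE curves** Sharp MMSE thresholds for good codes and nearly orthogonal priors are known (Merhav et al., 2010; Niles-Weed & Zadik, 2020). Lemma 2 is a version that is uniform over side information. Lemma 3 is a form of the single-crossing property of Guo et al. (2011). We include proofs of both.

## 5 Conclusion

Under Assumption 1 alone, only constant weightings guarantee zero leakage, and the worst-case leaked fraction is exactly $1-w_-/w_+$. Under isotropic Gaussian noise, matching the content in rate and loss certifies disentanglement exactly for front-loaded weightings.

These results concern unrestricted encoders that compute one code from the clean input. They do not say which codes gradient descent finds, and they do not cover bottlenecks recomputed at each diffusion step. The example in Theorem 1 has large constants, its speaker is not determined by the speech, and its leakage comes from a rare group of speakers. We leave open how large the forced leakage can be without these features.

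## References

Anonymous. Can diffusion models disentangle? A theoretical perspective. Manuscript under double-blind review, n.d.

Y. Chen, R. Girdhar, X. Wang, S. S. Rambhatla, and I. Misra. Diffusion autoencoders are scalable image tokenizers. arXiv:2501.18593, 2025.

D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 2005.

D. Guo, Y. Wu, S. Shamai, and S. Verdú. Estimation in Gaussian noise: Properties of the minimum mean-square error. *IEEE Transactions on Information Theory*, 2011.

C. Heegard and T. Berger. Rate distortion when side information may be absent. *IEEE Transactions on Information Theory*, 1985.

D. P. Kingma and R. Gao. Understanding diffusion objectives as the ELBO with simple data augmentation. In *NeurIPS*, 2023.

X. Kong, R. Brekelmans, and G. Ver Steeg. Information-theoretic diffusion. In *ICLR*, 2023.

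N. Merhav, D. Guo, and S. Shamai. Statistical physics of signal estimation in Gaussian noise: Theory and examples of phase transitions. *IEEE Transactions on Information Theory*, 2010.

S. Mittal, K. Abstreiter, S. Bauer, B. Schölkopf, and A. Mehrjou. Diffusion based representation learning. In *ICML*, 2023.

C. T. K. Ng, C. Tian, A. J. Goldsmith, and S. Shamai. Minimum expected distortion in Gaussian source coding with fading side information. *IEEE Transactions on Information Theory*, 2012. arXiv:0812.3709.

J. Niles-Weed and I. Zadik. The all-or-nothing phenomenon in sparse tensor PCA. In *NeurIPS*, 2020.

K. Qian, Y. Zhang, S. Chang, X. Yang, and M. Hasegawa-Johnson. AutoVC: Zero-shot voice style transfer with only autoencoder loss. In *ICML*, 2019.

R. Rasal, A. Kori, T. Xia, and B. Glocker. Steering training trajectories in diffusion representation learning. arXiv:2607.05319, 2026.

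L. Wang, M. J. Mirza, Y. Gong, Y. Gong, J. Zhang, B. H. Tracey, K. Placek, M. Vilela, and J. R. Glass. Can diffusion models disentangle? A theoretical perspective. In *NeurIPS*, 2025. arXiv:2504.00220.

A. D. Wyner and J. Ziv. The rate-distortion function for source coding with side information at the decoder. *IEEE Transactions on Information Theory*, 1976.

# Appendix

## A Proof of Theorem 1

We use the I-MMSE identity (Guo et al., 2005) in conditional form. If $\mathbb E\|X\|^2<\infty$ and $N$ is independent of $(X,U)$, then
$$
I(X;Y_s\mid U)=\frac12\int_0^s\operatorname{mmse}(X\mid Y_\gamma,U)\,d\gamma. \tag{1}
$$

**Lemma 1.** *If $\mathbb E\|X\|^2<\infty$, $\zeta-X-G$ is a Markov chain and $I(\zeta;X)<\infty$, then*
$$
\frac12\int_0^\infty\Delta_\zeta\,d\gamma=I(\zeta;X\mid G)=I(\zeta;X)-I(\zeta;G).
$$

*Proof.* Subtracting (1) with $U=(G,\zeta)$ from (1) with $U=G$ gives
$$
\frac12\int_0^s\Delta_\zeta\,d\gamma=I(\zeta;Y_s\mid G)=I(\zeta;Y_s,G)-I(\zeta;G).
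$$
As $s\to\infty$, we have $Y_s/\sqrt s\to X$. Data processing and lower semicontinuity of mutual information give $I(\zeta;Y_s,G)\to I(\zeta;X,G)=I(\zeta;X)$. ∎

For $\theta>0$, define
$$
F_\theta(x):=\frac1\theta\int_{\theta(1-x)_+}^{\theta}w(\gamma)\,d\gamma\quad(x\ge0),\qquad F_\theta(x):=0\quad(x<0).
$$
This function is bounded, nondecreasing and uniformly continuous. If $\theta$ is a Lebesgue point of $w$, then $F_\theta(x)/x\to w(\theta)$ as $x\downarrow0$. In that case $F_\theta(x)/x$ is bounded on $(0,\infty)$ and tends to zero at infinity.

Let $c_1,\dots,c_M$ be unit vectors with $|\langle c_i,c_j\rangle|\le\tau<1$ for $i\ne j$, and put $H=\log M$. Call $S(j)=\sqrt{2H/\theta}\,c_j$ a *codebook with threshold $\theta$*. Such vectors exist in dimension $\lceil4H/\tau^2\rceil$: take normalized random sign vectors, and apply Hoeffding's inequality and a union bound.

Let $J$ be uniform on $\{1,\dots,M\}$ and let $U$ be jointly distributed with $J$. Write $\mathsf P(\cdot\mid U)$ for the posterior of $J$ and define
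$$
\imath(J;U):=\log\big(M\,\mathsf P(J\mid U)\big).
$$
Indices of posterior mass at most $e^{-t}/M$ have total posterior mass at most $e^{-t}$. Hence
$$
\Pr[\imath(J;U)\le-t]\le e^{-t},\qquad \mathbb E\,\imath(J;U)_+\le I(J;U)+1. \tag{2}
$$
For $S=S(J)$ and $Y_\gamma=\sqrt\gamma S+N$, put
$$
\Gamma_S(U):=\frac12\int_0^\infty w\,\big[\operatorname{mmse}(S\mid Y_\gamma)-\operatorname{mmse}(S\mid Y_\gamma,U)\big]\,d\gamma .
$$

**Lemma 2.** *Fix $w$ and $\theta$. As $H\to\infty$ and $\tau\to0$, uniformly over codebooks and over $U$,*
$$
\Gamma_S(U)\le H\,\mathbb E F_\theta\big(\imath(J;U)/H\big)+o(H).
$$
*If $\imath(J;U)$ is almost surely a constant $r$, then $\Gamma_S(U)=HF_\theta(r/H)+o(H)$.*

### A.1 Proof of Lemma 2

Write $\imath=\imath(J;U)$, $E=2H/\theta$ and $e_U(\gamma)=\operatorname{mmse}(S\mid Y_\gamma,U)/E\in[0,1]$. Let $\pi_j$ be the posterior probability of $j$ given $(Y_\gamma,U)$. Then
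$$
1-e_U(\gamma)=\mathbb E\sum_j\pi_j\langle c_J,c_j\rangle\le\mathbb E\pi_J+\tau .
$$
Define
$$
\ell_j=\exp\big(\sqrt{\gamma E}\,\langle c_j,Y_\gamma\rangle-\gamma E/2\big),\qquad \bar\ell=\sum_j\mathsf P(j\mid U)\,\ell_j .
$$
Bayes' rule gives $\pi_J=e^{\imath-H}\ell_J/\bar\ell$.

Take $t=H^{2/3}$ and $\gamma\le\theta$. The variable $\bar\ell$ is the density of $Y_\gamma$ given $U$, relative to the standard Gaussian law, evaluated at $Y_\gamma$. Therefore $\Pr[\bar\ell\le e^{-t}]\le e^{-t}$. Also, $\log\ell_J$ has mean $\gamma H/\theta$ and variance at most $2H$. Outside an event of probability at most $e^{-t}+2H/t^2$, we thus have
$$
\log\pi_J\le\imath-H(1-\gamma/\theta)+2t .
$$
It follows that, uniformly in $\gamma\in(0,\theta]$,
$$
1-e_U(\gamma)\le\Pr\Big[\gamma\ge\theta\Big(1-\frac{\imath+3t}{H}\Big)\Big]+o(1). \tag{3}
$$

Suppose first that $\imath=r$ almost surely. Then $r=I(J;U)\in[0,H]$. Put $\theta_r=\theta(1-r/H)$. Lemma 1, applied with $(X,G,\zeta)=(S,U,S)$, gives
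$$
\int_0^\infty e_U\,d\gamma=2(H-r)/E=\theta_r .
$$
By (3), $\int_0^{\theta_r}(1-e_U)=o(1)$, and so $\int_{\theta_r}^\infty e_U=o(1)$ as well. Thus $g=|e_U-\mathbf 1_{(0,\theta_r)}|$ satisfies $g\le1$ and $\int g=o(1)$.

For every $L>0$ we have $\int wg\le L\int g+\int(w-L)_+$. The last term tends to zero as $L\to\infty$, by Assumption 2. Hence
$$
\int_0^\infty w\,e_U\,d\gamma=\int_0^{\theta_r}w\,d\gamma+o(1). \tag{4}
$$
This includes constant $U$, for which $r=0$ and we write $e_\varnothing$. Since $\Gamma_S(U)=\frac H\theta\int w(e_\varnothing-e_U)$, the second claim follows.

For general $U$, apply (4) to $e_\varnothing$, use $e_U\ge0$ beyond $\theta$, and then use (3) and Fubini's theorem:
$$
\Gamma_S(U)\le\frac H\theta\int_0^\theta w(1-e_U)\,d\gamma+o(H)\le H\,\mathbb EF_\theta\Big(\frac{\imath+3t}{H}\Big)+o(H).
$$
Uniform continuity of $F_\theta$ removes the shift $3t/H$. ∎

### A.2 Main proof

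**Part (a).** If $w_+=\infty$, the claim is data processing. Otherwise, Lemma 1 and $I(Z;G)=0$ give
$$
w_-R-\epsilon\le\Gamma(Z)-\epsilon\le\Gamma(\zeta)\le w_+\big(R+\epsilon_Z-I(\zeta;G)\big).
$$
Rearranging proves the claim.

**Part (b).**

*Step 1: constants.* Put $K=\lceil1/\eta\rceil$. Choose a Lebesgue point $\theta_0$ of $w$ with $w(\theta_0)>w_-$ and $w_-/w(\theta_0)\le\kappa+\eta/(4K)$. Write $F_0=F_{\theta_0}$ and
$$
b:=\sup_{x>0}F_0(x)/x\in[w(\theta_0),\infty).
$$
Choose $\xi>0$ so small that
$$
10K\xi\le\eta,\qquad p:=\frac{w_-+4\xi}{b}<1,\qquad p\le\kappa+\frac{\eta}{2K}. \tag{5}
$$
Since $F_0$ is continuous and is constant beyond $1$, there is a rational $x_0\in(0,1]$ with $F_0(x_0)/x_0\ge b-\xi^2$. Choose $\delta\in(0,\xi]$ such that $1/\delta$ and $h_0:=K/(\delta x_0)$ are integers and
$$
F_0(1)-F_0(1-\delta)\le\xi^2x_0. \tag{6}
$$

Next choose a Lebesgue point $\theta_1$ with $w(\theta_1)\le w_-+\xi$, and write $F_1=F_{\theta_1}$. The ratio $F_1(x)/x$ is bounded by some $C_1>0$. For some $y\in(0,1)$, it is at most $w_-+2\xi$ outside $(y,1/y)$. Take integers $q\ge y^{-2}$ and $k\ge C_1/\xi$, and set $h_i=q^i$ for $1\le i\le k$.

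Put $R=n\log2$ and $H_i=h_iR$ for $0\le i\le k$. For $v>0$, at most one of $v/H_1,\dots,v/H_k$ lies in $(y,1/y)$. Consequently, for all real $v$,
$$
\frac1k\sum_{i=1}^kH_iF_1(v/H_i)\le(w_-+3\xi)\,v_+=(pb-\xi)\,v_+. \tag{7}
$$
Apart from $R$ and the $H_i$, these choices do not depend on $n$ or $\tau$. Below, $o(R)$ refers to $n\to\infty$ and $\tau\to0$, uniformly over encoders.

*Step 2: the model.* For $0\le i\le k$, let $S_i$ be a codebook indexed by $\{0,1\}^{h_in}$. Give $S_0$ threshold $\theta_0$ and the others threshold $\theta_1$. The vector $X$ has one block of coordinates for each codebook.

Let $Z$ be uniform on $\{0,1\}^n$. Independently, draw a speaker of one of the following three types. The type is part of $G$.

- **Ordinary**, with probability $1-\delta$. The speaker consists of a uniform index $i\in\{1,\dots,k\}$ and independent uniform strings $J_l\in\{0,1\}^{h_ln}$ for $l\in\{1,\dots,k\}\setminus\{i\}$. The first $n$ bits of $J_i$ are set so that the first $n$ bits of $J_1,\dots,J_k$ sum to $Z$ modulo $2$. The other bits of $J_i$ are uniform hidden noise. Set $X=(0,S_1(J_1),\dots,S_k(J_k))$.
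- **Erratic**, with probability $\delta p$. The speaker carries no further information. A string $Q\in\{0,1\}^{(h_0-1)n}$ is drawn as uniform hidden noise.
- **Steady**, with probability $\delta(1-p)$. The speaker consists of a uniform string $Q\in\{0,1\}^{(h_0-1)n}$.

For erratic and steady speakers, set $J_0=(Z,Q)$ and $X=(S_0(J_0),0,\dots,0)$.

The content is independent of $G$ and is a function of $X$. Thus Assumption 1 holds and $I(Z;X)=R$.

Let $B=0$ for ordinary speakers and $B=1$ otherwise. This variable is a function of $X$ and also a function of $G$. Given $B=0$, the tuple $J=(J_1,\dots,J_k)$ is uniform and independent of the index $i$. Given $B=1$, the string $J_0$ is uniform and independent of the type. Since an encoder sees only $X$, these two independences also hold for $(J,\zeta)$ and $(J_0,\zeta)$.

*Step 3: an upper bound for every encoder.* Let $I(\zeta;X)\le\rho\le KR$. Define
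$$
I_j=I(\zeta;X\mid B=j),\qquad \rho_0=(1-\delta)I_0,\qquad \rho_1=\delta I_1 .
$$
Then $\rho_0+\rho_1=I(\zeta;X\mid B)\le\rho$. The denoiser knows the type, so the gain is the average of its conditional values over the types.

For an ordinary speaker with index $i$, only block $i$ is unknown. The conditional gain is $\Gamma_{S_i}(U_i)$, where $U_i=(\zeta,J_{-i})$ and $J_{-i}=(J_l)_{l\ne i}$. With all laws conditioned on $B=0$,
$$
\imath(J_i;U_i)=\imath(J;\zeta)-\imath(J_{-i};\zeta).
$$
By (2), the left side exceeds $\imath(J;\zeta)+\sqrt R$ with probability at most $e^{-\sqrt R}$. Since $F_1$ is bounded, nondecreasing and uniformly continuous, Lemma 2 gives
$$
\Gamma_{S_i}(U_i)\le H_i\,\mathbb EF_1\big(\imath(J;\zeta)/H_i\big)+o(R).
$$
The law of $\imath(J;\zeta)$ does not depend on $i$. Averaging over $i$ and applying (7) and (2), ordinary speakers contribute at most $(pb-\xi)\rho_0+o(R)$.

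For an erratic speaker, Lemma 2, (2) and $F_0(x)\le bx_+$ bound the conditional gain by $bI_1+o(R)$. This type contributes at most $pb\rho_1+o(R)$.

For a steady speaker, the gain is largest when the code reveals $J_0$. It then equals $\Gamma_{S_0}(J_0)-\Gamma_{S_0}(Q)$. The two information densities are the constants $H_0$ and $H_0-R$. By Lemma 2, (6) and $1/h_0\le\delta$, this type contributes at most
$$
\delta H_0\big[F_0(1)-F_0(1-1/h_0)\big]+o(R)\le\xi^2KR+o(R).
$$

Adding the contributions and using $\rho_0\le\rho-\rho_1$ gives
$$
\Gamma(\zeta)\le pb\rho-\xi(\rho-\rho_1)+\xi^2KR+o(R). \tag{8}
$$

*Step 4: a comparison encoder.* If $B=1$, output the first $Kn/\delta=x_0h_0n$ bits of $J_0$. If $B=0$, output equally many fresh fair bits. The output is uniform, so the rate is $\delta\cdot KR/\delta=KR$. By Lemma 2, erratic speakers alone contribute a gain of at least
$$
\delta pH_0F_0(x_0)-o(R)\ge(pb-\xi^2)KR-o(R).
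$$
Now independently replace the output by an erasure symbol with probability $1-\rho/(KR)$. This multiplies both rate and gain by $\rho/(KR)$. Hence some encoder of rate $\rho$ has gain at least
$$
pb\rho-\xi^2KR-o(R). \tag{9}
$$

*Step 5: conclusion.* Fix $\tau>0$ so small that, for all sufficiently large $n$, the error terms in (8) and (9) total at most $\xi^2R$. The codebooks can then be chosen with total dimension at most $CR$.

Put $c=\xi^2$. If $\zeta$ is $(\rho,cR)$-optimal, then (8) and (9) imply
$$
\rho_0\le\rho-\rho_1\le4\xi KR. \tag{10}
$$

Given a steady speaker, $X$ has entropy $R$. Therefore $I(\zeta;X\mid G,B=1)\le pI_1+R$. Using (10) and then (5),
$$
\begin{aligned}
I(\zeta;G)&\ge\delta\,I(\zeta;G\mid B=1)=\delta\big[I_1-I(\zeta;X\mid G,B=1)\big]\\
&\ge(1-p)\rho_1-\delta R\ \ge\ (1-p)\rho-5\xi KR\ \ge\ (1-\kappa)\rho-\eta R .
\end{aligned}
$$
Finally,
$$
I(\zeta,G;Z)=I(\zeta;Z\mid G)\le(1-\delta)\,I(\zeta;X\mid G,B=0)+\delta R\le\rho_0+\delta R\le\eta R .
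$$
This proves part (b). ∎

## B Proof of Theorem 2

**Lemma 3.** *Let $V$ consist of $m$ coordinates of $X$, and put $v(\gamma)=\operatorname{mmse}(V\mid Y_\gamma,G,\zeta)/m$. Then $1/v(\gamma)-\gamma$ is nondecreasing on $[0,\infty)$, where $1/0=\infty$.*

*Proof.* Observing $X$ at SNR $\gamma+s$ is equivalent to observing it at SNRs $\gamma$ and $s$ with independent noises. Let $\hat V=\mathbb E[V\mid Y_\gamma,G,\zeta]$ and $v=v(\gamma)$. Let $Y'=\sqrt sV+N'$ be the relevant part of the second observation. The estimator
$$
\hat V+\frac{\sqrt s\,v}{1+sv}\big(Y'-\sqrt s\,\hat V\big)
$$
has mean squared error $v/(1+sv)$ per coordinate. Thus $1/v(\gamma+s)\ge1/v(\gamma)+s$. ∎

In $\mathcal M_n(P)$, the block $X_l$ given $G$ is Gaussian with precision $\alpha_l$, where $\alpha_1=1/P$ and $\alpha_2=1$. A *profile* is a pair $a=(a_1,a_2)$ of nondecreasing functions $a_l:[0,\infty)\to[\alpha_l,\infty)$. Define
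$$
\Phi_a(\gamma)=\sum_{l=1}^2\Big(\frac1{\gamma+\alpha_l}-\frac1{\gamma+a_l(\gamma)}\Big),\qquad
\mathcal R(a)=\frac12\int_0^\infty\Phi_a\,d\gamma,\qquad
\mathcal G(a)=\frac12\int_0^\infty w\,\Phi_a\,d\gamma .
$$

**Lemma 4.** *If $\mathcal R(a)<r<\infty$, then for all sufficiently large $n$ the model $\mathcal M_n(P)$ has an encoder with rate at most $rn$ and gain at least $n\mathcal G(a)-o(n)$.*

### B.1 Proof of Lemma 4

Approximate each $a_l$ from below by nondecreasing step functions. By monotone convergence and a diagonal argument, it suffices to treat profiles with finitely many steps. We encode the two blocks separately. Fix a block $l$ and write
$$
a_l=\alpha_l+\sum_jb_j\mathbf 1_{[s_j,\infty)},\qquad b_j>0,\quad 0\le s_1<s_2<\cdots .
$$

*The code.* Let $V_j=\sqrt{b_j}X_l+N_j$, with fresh standard Gaussian noises $N_j$. Put
$$
O_j=(G,Y_{s_j},V_1,\dots,V_{j-1}),\qquad \iota_j=I(V_j;O_j)/n .
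$$
Since $V_j-X-O_j$ is a Markov chain, $I(V_j;X)=n(\iota_j+\beta_j)$, where
$$
\beta_j=\frac1nI(V_j;X\mid O_j)=\frac12\log\frac{s_j+\alpha_l+b_1+\dots+b_j}{s_j+\alpha_l+b_1+\dots+b_{j-1}} .
$$
Telescoping $\Phi_a$ over the steps and integrating shows that the $\beta_j$ of the two blocks sum to $\mathcal R(a)$.

Fix $\xi>0$ and let $M_j=\lceil e^{n(\iota_j-\xi)}\rceil$. Form a list $L_j$ of length $M_j$ by placing $V_j$ at a uniform position $K_j$. Fill the other positions with independent decoys drawn from the law of $V_j$. The code $\zeta$ consists of all the lists of both blocks.

*Decoding a list.* Given $O_j$, test each entry $v$ for
$$
\log\frac{p_{V_j\mid O_j}(v\mid O_j)}{p_{V_j}(v)}>n(\iota_j-\xi/2).
$$
The pair $(V_j,O_j)$ consists of $n$ i.i.d. Gaussian tuples. By the law of large numbers, the true entry passes with probability tending to one. By Markov's inequality, each decoy passes with probability at most $e^{-n(\iota_j-\xi/2)}$. There are at most $e^{n(\iota_j-\xi)}$ decoys, so the test identifies $K_j$ with probability tending to one. The same argument applies with $X$ in place of $O_j$, because $I(V_j;X)\ge n\iota_j$.

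*Rate.* Fano's inequality gives $H(K_j\mid X,L_j)=o(n)$. Given $K_j$, the entries of $L_j$ are i.i.d. with the law of $V_j$, so $K_j$ is independent of $L_j$. Therefore
$$
I(L_j;X)=I(L_j,K_j;X)-I(K_j;X\mid L_j)=I(V_j;X)-\log M_j+o(n)\le n(\beta_j+\xi)+o(n).
$$
The lists are conditionally independent given $X$, so $I(\zeta;X)$ is at most the sum of these bounds. For small $\xi$ and large $n$, this sum is at most $rn$.

*Gain.* Fix $\gamma>0$. From $Y_\gamma$ one can simulate $Y_{s_j}$ for every $s_j\le\gamma$, by rescaling and adding noise. A decoder with $(Y_\gamma,G,\zeta)$ can therefore recover the corresponding $V_j$ in order, with probability tending to one. The conditional mean of $X_l$ given $Y_\gamma$, $G$ and these true $V_j$ has mean squared error $n/(\gamma+a_l(\gamma))$.

Substitute the decoded entries into that formula, and project the result onto the centered ball of radius $\sqrt{2Pn}$. The expected squared distance from $X_l$ to this ball is $o(n)$, and projection is $1$-Lipschitz. Thus the event of correct decoding contributes at most $n/(\gamma+a_l(\gamma))+o(n)$ to the error. On its complement, the squared error is at most $2\|X_l\|^2+4Pn$, which contributes $o(n)$ by Cauchy–Schwarz.

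Without the code, the error on block $l$ is exactly $n/(\gamma+\alpha_l)$. Hence $\liminf_n\Delta_\zeta(\gamma)/n\ge\Phi_a(\gamma)$, and Fatou's lemma finishes the proof. ∎

### B.2 Main proof

**Part (a).** Let $\zeta$ have finite rate. By Lemma 3,
$$
\operatorname{mmse}(X\mid Y_\gamma,G,\zeta)=\frac d{\gamma+a(\gamma)}
$$
for a nondecreasing function $a$ with values in $(0,\infty]$. By Assumption 3, $\operatorname{mmse}(X\mid Y_\gamma,G,Z)=d/(1+\gamma)$. Thus
$$
\Delta_Z(\gamma)-\Delta_\zeta(\gamma)=\frac{d\,u(\gamma)}{(1+\gamma)^2},
\qquad
u(\gamma):=\varphi(\gamma,a(\gamma)),\qquad
\varphi(\gamma,x):=\frac{(1+\gamma)^2}{\gamma+x}-(1+\gamma).
$$
The function $\varphi$ is nonincreasing in $x$, and
$$
\partial_\gamma\varphi=-\Big(1-\frac{1+\gamma}{\gamma+x}\Big)^2\le0 .
$$
It follows that $u$ is nonincreasing.

Consider the probability measures $\mu(d\gamma)=(1+\gamma)^{-2}d\gamma$ and $\nu=w\mu/\bar w(0)$. Lemma 1 and the finiteness of the gains show that $u$ is integrable under both. Front-loading says exactly that $\nu([s,\infty))\le\mu([s,\infty))$ for all $s$. By stochastic dominance, $\int u\,d\nu\ge\int u\,d\mu$. Using Lemma 1 in the last step,
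$$
\Gamma(Z)-\Gamma(\zeta)=\frac{d\,\bar w(0)}2\int u\,d\nu
\ \ge\ \frac{d\,\bar w(0)}2\int u\,d\mu
=\bar w(0)\big[R-I(\zeta;X)+I(\zeta;G)\big].
$$
Both claims follow from this inequality.

**Part (b).** Choose $s$ with $\bar w(s)>\bar w(0)$, and choose $t\in(\bar w(0)/\bar w(s),1)$. For $0\le h\le1-1/P$, define the profile $a^h$ by
$$
a^h_1=1-h+ht(1+s)\mathbf 1_{[s,\infty)},\qquad a^h_2=1 .
$$
At $h=0$ we have $n\mathcal R(a^0)=R$ and $n\mathcal G(a^0)=\Gamma(Z)$. By dominated convergence, the right derivatives at zero are
$$
\frac{d}{dh}\mathcal R(a^h)=\frac{t-1}2<0,\qquad
\frac{d}{dh}\mathcal G(a^h)=\frac{t\,\bar w(s)-\bar w(0)}2>0 .
$$
Fix a small $h>0$. Lemma 4 provides $c_1>0$ and, for all large $n$, an encoder $\zeta'$ with rate at most $R-c_1n$ and gain at least $\Gamma(Z)+c_1n$.

Choose $\beta>0$ with $\frac12\log(1+\beta P)=c_1$. Let $W=\sqrt\beta X_2+N'$, with fresh standard Gaussian noise, and set $\zeta=(\zeta',W)$. The two parts are conditionally independent given $X$, so the rate is at most $R$. Appending $W$ cannot lower the gain. Finally,
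$$
I(\zeta;G)\ge I(W;G)=\frac n2\log\frac{1+\beta P}{1+\beta},
$$
which is a positive multiple of $n$. ∎

## C Proof of Theorem 3

We show that rate spent at low SNR could be spent more profitably elsewhere.

Let $\mathcal G^*=\sup\{\mathcal G(a):\mathcal R(a)<r\}$, which is finite by Assumption 2. Lemma 4 and near-optimality give $\Gamma(\zeta_n)/n\ge\mathcal G^*-o(1)$.

Define $a=(a_1,a_2)$, depending on $n$, by
$$
\operatorname{mmse}(X_l\mid Y_\gamma,G,\zeta_n)=\frac n{\gamma+a_l(\gamma)} .
$$
Each $a_l$ is at least $\alpha_l$, and it is nondecreasing by Lemma 3. We have $\mathcal G(a)=\Gamma(\zeta_n)/n$, and Lemma 1 gives $\mathcal R(a)\le r$. By monotonicity,
$$
r\ge\frac12\int_\gamma^\infty\Big(\frac1{x+\alpha_l}-\frac1{x+a_l(\gamma)}\Big)dx=\frac12\log\frac{\gamma+a_l(\gamma)}{\gamma+\alpha_l}. \tag{11}
$$
In particular each $a_l$ is finite, so $a$ is a profile.

Put
$$
\lambda=\frac{e^{-4r}}{4P}\int_0^\infty\frac{w(\gamma)}{(\gamma+1/P)^2}\,d\gamma>0 .
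$$
Choose $s\in(0,1/P]$ with $w\le\lambda/2$ on $(0,2s)$. Define
$$
D_n=\frac12\int_0^{2s}\Big(\frac1{\gamma+1/P}-\frac1{\gamma+a_1(\gamma)}\Big)d\gamma\in[0,1].
$$

We change $a_1$ in two stages. First, let $\tilde a$ equal $1/P$ on $[0,2s)$ and $a_1$ elsewhere. Replacing $a_1$ by $\tilde a$ lowers $\mathcal R$ by $D_n$ and lowers $\mathcal G$ by at most $\lambda D_n/2$.

Second, replace $\tilde a$ by $\tilde a+h$, where $h=D_n/P\le1/P$. Since $1/P\le\tilde a\le a_1$, inequality (11) gives
$$
\frac{h\,e^{-4r}}{2(\gamma+1/P)^2}\le\frac1{\gamma+\tilde a}-\frac1{\gamma+\tilde a+h}\le\frac h{(\gamma+1/P)^2}.
$$
This stage raises $\mathcal R$ by at most $D_n/2$ and raises $\mathcal G$ by at least $\lambda D_n$.

If $D_n>0$, the resulting profile has $\mathcal R<r$. Hence $\mathcal G^*\ge\Gamma(\zeta_n)/n+\lambda D_n/2$, and it follows that $D_n\to0$. By monotonicity of $a_1$,
$$
D_n\ge\frac12\int_s^{2s}\Big(\frac1{\gamma+1/P}-\frac1{\gamma+a_1(s)}\Big)d\gamma ,
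$$
so $a_1(s)\to1/P$.

Finally, $Z=(1-1/P)X_1+Z'$, where $Z'$ is centered and independent of $(X,G,\zeta_n,Y_\gamma)$. For every $\gamma\in[0,s]$, therefore,
$$
\begin{aligned}
\operatorname{mmse}(Z\mid Y_\gamma,G)-\operatorname{mmse}(Z\mid Y_\gamma,G,\zeta_n)
&=n\Big(1-\frac1P\Big)^2\Big(\frac1{\gamma+1/P}-\frac1{\gamma+a_1(\gamma)}\Big)\\
&\le nP^2\big(a_1(s)-1/P\big)=o(n).
\end{aligned}
$$
This proves the theorem. ∎
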